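# Asynchronous Dual Decomposition with History-Dependent Link Activation: A Characterization by Skew Bisubmodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which local costs asynchronous dual decomposition converges on every network when the link activation probabilities are bounded below but may depend arbitrarily on the past. We answer this for all classes of convex Lipschitz costs on cubes that contain the affine functions and are closed under nonnegative combinations and under identification and elimination of variables. Such a class guarantees convergence if and only if it consists of Lovász extensions of skew bisubmodular functions with a common skew. These costs include submodular energies and the linear relaxations of binary quadratic problems. For them, we prove almost sure convergence with local stepsizes, noise and a small bias, and we recover an exact primal solution in finite time. Without noise, the last iterate has dual error $O(1/k)$ almost surely. For every other class, we construct a tree network on which the algorithm converges to a nonoptimal point from every initial condition.

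## I. INTRODUCTION

Convergence guarantees for asynchronous dual methods are of two main kinds. In the first, the local costs are strongly convex, so the dual function is smooth. Random activation [2] and bounded delays [3] can then be handled. In the second, the objective may be nonsmooth, but blocks are sampled with fixed probabilities, so the expected step is a subgradient in a fixed metric [4], [5].

Lin, Shames and Nešić [1] study an edge-based algorithm that is intended to need neither property. Their model allows the activation probability of a link to depend on the history of the run. This happens, for instance, when the decision to transmit depends on the local solution. We will see that such dependence can move the limit of the algorithm. It is therefore natural to ask *for which local costs it is harmless on every network*.

*a) The Main Contributions:* First, we prove almost sure convergence when the costs are Lovász extensions of skew bisubmodular functions (Theorem 1). The dual function is then polyhedral and in general not separable. Ties may be broken arbitrarily, and neither bounded iterates nor a bounded dual solution set is assumed. A sufficiently small persistent bias leaves no residual error.

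Second, we prove the converse (Theorem 2). Under natural closure properties, every class of costs with this convergence guarantee lies in one of these families.

Lastly, for error-free updates with local stepsizes of order $k^{-q}$, $1/2<q\le1$, we obtain the sharp almost sure rate $O(k^{-q})$ for the last iterate. We also give a rounding rule that returns an exact primal solution after finitely many steps.

*b) Comparison to the Literature:* Theorem 1 of [1] asserts convergence for general convex costs whenever every edge is updated with positive frequency. Section VI gives counterexamples to that statement. Our results determine the cost classes for which it can be recovered under a lower bound on the conditional activation probabilities. Like [1] and [6], we collect the unknown relative gains in a diagonal matrix. The general theory in [6] leaves the stability of the resulting set-valued dynamics to be established for each problem.

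The rates in [1] require fixed probabilities and a common stepsize. They concern general convex costs and give $O(1/\log k)$ for the best iterate when $q=1$. For polyhedral duals and unbiased steps, concentration at the scale of the stepsize is known [7]. Here the expected step need not be a supergradient in any fixed metric.

The closest structural results concern exact coordinate minimization. Its fixed points are dual optimal for binary pairwise models [8] and for a related class of linear programs [9]. Those proofs assign the value $1/2$ to undecided variables, and we borrow this idea. Subgradient iterates keep oscillating, so we must extract such a certificate from a whole stretch of the trajectory. Synchronous dual subgradient methods for discrete energies appear in [10], while the randomized and asynchronous methods of [11], [12] work with smooth duals. Skew bisubmodularity was introduced in [13] to classify valued constraint satisfaction problems on three labels. To our knowledge, it has not been connected with asynchronous convergence.

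## II. NOTATION AND BASIC DEFINITIONS

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, $|\lambda|_S$ for the distance from $\lambda$ to a set $S$, and $\mathbf 1$ for the all-ones vector. Scalar coordinates are indexed by $u$ and $w$.

Fix $c\in(-1,1)$ and let $\mathbb T:=\{-1,c,1\}$. For $x,z\in\mathbb T^d$, the *meet* $x\sqcap z$ has coordinate $x_u$ where $x_u=z_u$, and $c$ elsewhere. We write $z\preceq x$ if $z_u\in\{c,x_u\}$ for all $u$. A chain in $\mathbb T^d$ increases strictly at most $d$ times.

For $a\in[-1,1]$, put
$$\nu_{1}(a):=\frac{\max\{a-c,0\}}{1-c},\qquad \nu_{-1}(a):=\frac{\max\{c-a,0\}}{1+c}.$$
For $\tau\in[0,1)$, let $R_\tau(a):=s$ if $\nu_s(a)>\tau$ for some $s\in\{-1,1\}$, and $R_\tau(a):=c$ otherwise. The map $R_\tau$ is nondecreasing, and $\int_0^1R_\tau(a)\,d\tau=a$. It acts on vectors coordinatewise.

**Definition 1.** $\mathcal B_c$ is the set of convex functions $f:[-1,1]^d\to\mathbb R$, $d\ge1$, such that
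$$f(x)=\int_0^1 f(R_\tau x)\,d\tau\qquad\text{for all }x. \tag{1}$$

**Remark 1.** After an affine change of variable, $\mathcal B_c$ is exactly the set of Lovász extensions of $\alpha$-bisubmodular functions with $\alpha=(1-|c|)/(1+|c|)$ [14, Lemma 2]. Our proofs use only (1).

The Lovász extension of a submodular function on $\{-1,1\}^d$ is affine on each region where the order of the coordinates is fixed. Since $R_\tau$ preserves these regions, the extension belongs to every $\mathcal B_c$. The family $\mathcal B_0$ is also invariant under sign changes of variables, and contains $|x_u|$, $|x_u\pm x_w|$ and $\max_u|x_u|$. Any function of two binary variables is submodular after at most one sign change. Hence $\mathcal B_0$ covers the standard linear relaxation of every binary quadratic problem; see also [15]. ∎

## III. PROBLEM FORMULATION

We consider the problem of [1] with box constraints:
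$$\min_{x\in[-1,1]^n}F(x):=\sum_{i=1}^NF_i(x_{(i)})\quad\text{s.t.}\quad E_{ij}x_{(i)}=E_{ji}x_{(j)},\ \ (i,j)\in\mathcal E. \tag{2}$$
Agent $i$ holds the block $x_{(i)}$ and the convex Lipschitz cost $F_i$. The rows of the selection matrices $E_{ij}$ are coordinate vectors. We write the constraints as $Ex=0$, where each of the $m\ge1$ entries of $Ex$ has the form $x_u-x_w$. Define
$$L(x,\lambda):=F(x)+\langle\lambda,Ex\rangle,\qquad Q(\lambda):=\min_{x\in[-1,1]^n}L(x,\lambda).$$

The origin is feasible and interior to the cube. Hence the set $\Lambda_{\rm opt}$ of maximizers of $Q$ is nonempty, and $\max Q$ equals the optimal cost $F^*$. Moreover, every solution of (2) minimizes $L(\cdot,\lambda)$ for every $\lambda\in\Lambda_{\rm opt}$. We use the nonnegative gaps
$$G(\lambda):=F^*-Q(\lambda),\qquad D(x,\lambda):=L(x,\lambda)-Q(\lambda).$$
Since $|Ex|\le2$, the functions $Q$ and $G$ are $2m$-Lipschitz, and $D$ is $4m$-Lipschitz in $\lambda$.

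**Definition 2.** A *cost class* is a set of convex Lipschitz functions on the cubes $[-1,1]^d$, $d\ge1$, that contains all affine functions and is closed under:

1. nonnegative linear combinations of functions of the same variables;
2. identification of two variables;
3. minimization over one variable, when $d\ge2$.

**Remark 2.** These operations let an agent combine tasks, use one variable in two roles, and keep a variable private. The zero function describes a *relay*, an agent with no objective of its own. The requirement on affine functions excludes families consisting only of strictly convex costs, whose duals are differentiable. ∎

**Lemma 1.** $\mathcal B_c$ is a cost class. If all $F_i$ belong to $\mathcal B_c$, the following hold for every $\lambda$.

(i) If $D(x,\lambda)=0$, then $D(R_\tau x,\lambda)=0$ for all $\tau\in[0,1)$.

(ii) For $x,z\in\mathbb T^n$, we have $D(x\sqcap z,\lambda)\le D(x,\lambda)+D(z,\lambda)$.

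(iii) If $\sigma\preceq y\preceq z$ in $\mathbb T^n$, the entrywise product of $E(y-\sigma)$ and $Ez$ is nonnegative. So is that of $Ey$ and $Ez$.

Proofs of the intermediate results are in the Appendix.

## IV. THE ASYNCHRONOUS BLOCK COORDINATE SUBGRADIENT ALGORITHM

At time $k$, the agents compute a minimizer $x_k$ of $L(\cdot,\lambda_k)$, which splits into local problems. Edge $\ell$ has a stepsize $\alpha_{\ell,k}>0$ and an activation variable $v_{\ell,k+1}\in\{0,1\}$. The algorithm of [1] is
$$\lambda_{k+1}=\lambda_k+A_kV_{k+1}(Ex_k+e_{k+1}). \tag{3}$$
The diagonal matrices $A_k$ and $V_{k+1}$ carry $\alpha_{\ell,k}$ and $v_{\ell,k+1}$ in the rows of edge $\ell$, and $e_{k+1}$ is an error. All quantities with time index $k$ are measurable with respect to $\mathcal F_k$, for a given filtration $\{\mathcal F_k\}$.

**Assumption 1.** There is $p>0$ such that $p_{\ell,k}:=\mathbb P(v_{\ell,k+1}=1\mid\mathcal F_k)\ge p$ for all $\ell$ and $k$.

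**Remark 3.** The probabilities may be chosen by an adversary who sees the whole past, including $x_k$. Different edges may be correlated. The assumption also covers round robin over links that fail independently with a probability in $(0,1)$. For this, discard the slots without a successful transmission, during which the agents keep their solutions. ∎

**Assumption 2.** There are $\varrho\in(0,1]$ and a positive adapted sequence $\{h_k\}$ such that, almost surely, $\sum h_k=\infty$, $\sum h_k^2<\infty$, and $\varrho h_k\le\alpha_{\ell,k}\le h_k$ for all $\ell$ and all large $k$.

**Remark 4.** Let $\gamma_{\ell,k}:=\sum_{t=1}^kv_{\ell,t}$. The martingale law of large numbers gives
$$\gamma_{\ell,k}=\sum_{t<k}p_{\ell,t}+o(k)\quad\text{almost surely}. \tag{4}$$
Under Assumption 1, eventually $pk/2\le\gamma_{\ell,k}\le k$. The local stepsizes
$$\alpha_{\ell,k}=\alpha_{\ell,0}(1+\gamma_{\ell,k})^{-q},\qquad 1/2<q\le1, \tag{5}$$
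therefore satisfy Assumption 2 with $h_k=(2/p)^q(\max_\ell\alpha_{\ell,0})(1+k)^{-q}$. ∎

**Assumption 3.** There are constants $K_e,\beta\ge0$ such that $\mathbb E[|e_{k+1}|^2\mid\mathcal F_k]\le K_e$ and $|\mathbb E[V_{k+1}e_{k+1}\mid\mathcal F_k]|\le\beta$ for all $k$.

We use the constants
$$\varepsilon:=p\varrho,\qquad \kappa:=1-|c|,\qquad K:=\frac{16mn}{\varepsilon\kappa^2},\qquad \eta:=K^{-(n+3)}. \tag{6}$$
Our two main results follow.

**Theorem 1.** Let all $F_i$ belong to $\mathcal B_c$, and let Assumptions 1–3 hold with $\beta\le\eta/2$. Then, for every $\lambda_0$, almost surely $G(\lambda_k)\to0$ and $|\lambda_k|_{\Lambda_{\rm opt}}\to0$.

Call a cost class $\mathcal C$ *robust* if $G(\lambda_k)\to0$ almost surely for every problem (2) with costs in $\mathcal C$ and every run satisfying Assumptions 1–3 with $\beta=0$.

**Theorem 2.** A cost class $\mathcal C$ is robust if and only if $\mathcal C\subseteq\mathcal B_c$ for some $c\in(-1,1)$.

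If $\mathcal C$ is not robust, it fails on a tree with one scalar constraint per edge, with $e=0$ and stepsizes $(1+\gamma_{\ell,k})^{-3/4}$. Specifically, when relays return endpoints of $[-1,1]$, there is an activation rule satisfying Assumption 1 under which $\lambda_k$ converges almost surely to a point outside $\Lambda_{\rm opt}$, for every $\lambda_0$.

We first outline the proof of Theorem 1. Over a stretch of time, keep the coordinates that almost always equal the same endpoint, and set the others to $c$. The resulting vector nearly minimizes the Lagrangian at the end of the stretch (Lemma 2). If it is feasible, it certifies that $G$ is small. If it is not, a violated constraint forces $Q$ to increase (Proposition 1). Until the end of that proof, all $F_i$ belong to $\mathcal B_c$.

A *$\delta$-path* is a finite sequence satisfying
$$\mu_j=\mu_{j-1}+b_j\Gamma_jEz_j,\qquad D(z_j,\mu_j)\le\delta,\qquad j=1,\dots,S,$$
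where $b_j>0$, $z_j\in\mathbb T^n$, and $\Gamma_j$ is diagonal with entries in $[0,1]$.

**Lemma 2.** Consider a $\delta$-path and a nonempty set $J\subseteq\{1,\dots,S\}$. The meet $\sigma$ of $\{z_j:j\in J\}$ satisfies
$$D(\sigma,\mu_S)\le(n+1)\delta+8m\sum_{j\notin J}b_j .$$

The coefficient of $\delta$ does not depend on the length of the path. This keeps the overshoots of successive subgradient steps from accumulating.

A *window* is a finite sequence satisfying
$$\lambda_{t+1}=\lambda_t+h_t\Theta_tEx_t+\xi_{t+1},\qquad D(x_t,\lambda_t)=0,\qquad k\le t<k', \tag{7}$$
where $h_t>0$ and $\Theta_t$ is diagonal with entries in $[0,1]$. Its length and perturbation are
$$T:=\sum_{t=k}^{k'-1}h_t,\qquad \omega:=2\max_{k\le t<k'}h_t+\max_{k<t\le k'}|\xi_{k+1}+\dots+\xi_t|.$$

Every window has an *associated path*. Start at $\mu_0=\lambda_k$ and omit the terms $\xi_{t+1}$. Replace step $t$ by one step for each value $z$ of $\tau\mapsto R_\tau x_t$. This step has matrix $\Theta_t$, and its weight is $h_t$ times the measure of $\{\tau:R_\tau x_t=z\}$.

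The replacement steps add up to $h_t\Theta_tEx_t$, and their endpoints are within $\omega$ of $\lambda_t$. By Lemma 1(i), we obtain a $4m\omega$-path. Also $|\mu_S-\lambda_{k'}|\le\omega$, and $\mu_S=\lambda_{k'}$ if all $\xi_t$ vanish.

For $s\in\{-1,1\}$, define
$$d_u^s:=\sum_{t=k}^{k'-1}h_t\bigl(1-\nu_s(x_{t,u})\bigr)=\sum_{j:\,z_{j,u}\ne s}b_j .$$
For $i=0,\dots,n+1$, let $r_i:=K^{i+1}\eta T$. Set $\sigma^i_u:=s$ if $d_u^s\le r_i$, and $\sigma_u^i:=c$ if neither sign qualifies. This is unambiguous because $d_u^1+d_u^{-1}\ge T$ and $r_i\le T/K<T/2$.

Since $\sigma^0\preceq\dots\preceq\sigma^{n+1}$, there is a least $i\le n$ with $\sigma^i=\sigma^{i+1}$. We call this vector the *rounding* of the window.

**Proposition 1.** Suppose that the diagonal entries of all $\Theta_t$ in a window are at least $\varepsilon$, and that $\omega\le\eta T$. Let $\sigma$ be its rounding.

(i) If $E\sigma=0$, then $G(\lambda_{k'})+F(\sigma)-F^*\le T$.

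(ii) If $E\sigma\ne0$, then $G(\lambda_{k'})\le G(\lambda_k)-\eta T$.

*Proof of Theorem 1:* Let $P_t:=\mathbb E[V_{t+1}\mid\mathcal F_t]$. Then (3) has the form (7) with
$$\Theta_t=A_tP_t/h_t,\qquad \xi_{t+1}=A_t\bigl((V_{t+1}-P_t)Ex_t+V_{t+1}e_{t+1}\bigr). \tag{8}$$
For all large $t$, the diagonal entries of $\Theta_t$ lie in $[\varepsilon,1]$.

Write $\xi_{t+1}=A_t(\zeta_{t+1}+\beta_t)$, where $|\beta_t|\le\beta$ and $\zeta_{t+1}$ is a martingale difference with uniformly bounded conditional variance. By Lemma 3(i) in the Appendix, $\sum A_t\zeta_{t+1}$ converges almost surely.

Fix a sample path with these properties, and fix $T_0>0$. Partition time into consecutive windows $[k_j,k_{j+1})$, each ending as soon as its length reaches $T_0$. For large $j$, we have $T_0\le T\le2T_0$ and $\omega\le\beta T+o(1)\le\eta T$. Since $F(\sigma)\ge F^*$ for feasible $\sigma$, Proposition 1 gives
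$$G(\lambda_{k_{j+1}})\le\max\{G(\lambda_{k_j})-\eta T_0,\ 2T_0\}.$$
Thus $G(\lambda_{k_j})\le2T_0$ for all large $j$.

Within such a window, the iterate stays within $2T+\omega\le6T_0$ of its starting point. Hence $\limsup G(\lambda_k)\le(2+12m)T_0$. As $T_0$ is arbitrary, $G(\lambda_k)\to0$.

Finally, Lemma 1(i) shows that $Q=\min_{z\in\mathbb T^n}L(z,\cdot)$. Lemma 4 in the Appendix then gives $|\lambda_k|_{\Lambda_{\rm opt}}\to0$. ∎

For the converse, we show that the activation rule can make the network solve a different problem. Consider a hub with variable $x\in[-1,1]^d$ and cost $f$. For each $u$, join it to a relay with scalar variable $y_u$. Join that relay to a leaf with scalar variable $z_u$ and cost $U$. The Lagrangian of this tree is
$$f(x)+\sum_{u=1}^d\bigl(U(z_u)+\lambda'_u(x_u-y_u)+\lambda''_u(y_u-z_u)\bigr). \tag{9}$$
Let $\phi_1,\dots,\phi_d$ be increasing bi-Lipschitz bijections of $[-1,1]$. Let $\tilde Q$ be the dual function obtained by replacing the cost of leaf $u$ with the convex function
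$$\tilde U_u(a):=\int_0^aU'_+(\phi_u^{-1}(a'))\,da',$$
where $U'_+$ is the right derivative.

**Proposition 2.** Run (3) on (9) with $e=0$ and stepsizes $(1+\gamma_{\ell,k})^{-3/4}$, and let the relays return endpoints. There is an activation rule satisfying Assumption 1 under which, for every $\lambda_0$, the iterates converge almost surely to a maximizer of $\tilde Q$.

*Proof of Theorem 2:* Sufficiency follows from Theorem 1. By Proposition 2, all remaining claims follow if we derive $\mathcal C\subseteq\mathcal B_c$, for some $c$, from this property:

(P) For all $f,U\in\mathcal C$ and all maps $\phi_u$ as above, $Q$ and $\tilde Q$ have a common maximizer.

We use two observations. First, $a$ minimizes $U(a)-\lambda a$ exactly when $U'_+\le\lambda$ to the left of $a$ and $U'_+\ge\lambda$ to its right. Therefore
$$\operatorname*{argmin}_a\{\tilde U_u(a)-\lambda a\}=\phi_u\Bigl(\operatorname*{argmin}_a\{U(a)-\lambda a\}\Bigr). \tag{10}$$
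Second, for $d\ge2$, the restriction of $f\in\mathcal C$ to a facet $x_u=s$ belongs to $\mathcal C$. Indeed, it equals $\min_{x_u}\{f(x)+C(1-sx_u)\}$ for large $C$.

*Step 1: functions of one variable have at most two slopes.* Suppose that $U\in\mathcal C$ is differentiable at interior points $a_1<a_2<a_3$, with $U'(a_1)<U'(a_2)<U'(a_3)$. After subtracting a linear function, $U'(a_2)=0$. Then $I:=\operatorname{argmin}U\subset(a_1,a_3)$.

Take $d=1$, $f=U$, and a piecewise linear $\phi_1$ with $\phi_1(a_1)=a_3$. The point $x=y=z=a_2$ is primal optimal, so differentiability gives $\Lambda_{\rm opt}=\{0\}$. If $0$ also maximized $\tilde Q$, a solution of the modified problem would minimize both $U$ and $\tilde U_1$. By (10), it would lie in $I\cap\phi_1(I)=\emptyset$. This contradicts (P).

Hence every function of one variable in $\mathcal C$ is an affine function plus a nonnegative multiple of some $|a-c|$ with $c\in(-1,1)$. Either $\mathcal C$ contains such a function $|a-c|$, or all its functions of one variable are affine.

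*Step 2: the case $|a-c|\in\mathcal C$.* Let $f\in\mathcal C$ and $\hat x\in(-1,1)^d$. Take $U(a)=C|a-c|$, with $C$ larger than the $\ell_1$-Lipschitz constant of $f$. Choose $\phi_u$ with $\phi_u(c)=\hat x_u$. Up to a constant, $\tilde U_u(a)=C|a-\hat x_u|$.

The original problem is solved by $x=y=z=c\mathbf1$, and the modified problem by $x=y=z=\hat x$. At a common dual maximizer, both $c\mathbf1$ and $\hat x$ minimize $f+\langle\lambda',\cdot\rangle$. Hence $f$ is affine on the segment $[c\mathbf1,\hat x]$. By continuity, this holds for all $\hat x\in[-1,1]^d$.

We now prove (1) by induction on $d$. It is trivial at $c\mathbf1$. For any other $x$, put
$$\theta:=\max_{u,s}\nu_s(x_u)\in(0,1],\qquad \hat x:=c\mathbf1+(x-c\mathbf1)/\theta.$$
Then $\hat x$ lies in a facet, and all $R_\tau\hat x$ lie in the same facet. So (1) holds at $\hat x$, trivially if $d=1$ and by induction otherwise. We have $R_\tau x=R_{\tau/\theta}\hat x$ for $\tau<\theta$, and $R_\tau x=c\mathbf1$ for $\tau\ge\theta$. Therefore
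$$\int_0^1f(R_\tau x)\,d\tau=\theta f(\hat x)+(1-\theta)f(c\mathbf1)=f(x).$$
Thus $\mathcal C\subseteq\mathcal B_c$.

*Step 3: the case where all functions of one variable are affine.* Let $f\in\mathcal C$. Minimizing over all variables but the first leaves an affine function, so $f$ has a minimizer in a facet. Restricting to that facet and repeating gives a minimizer at a vertex.

The same applies to $f$ minus any affine function. Hence an affine function that lies below $f$ at the vertices lies below $f$ everywhere. Together with convexity, this shows that $f$ is the convex closure of its vertex values.

Let $g$ be the restriction of $f$ to a two-dimensional face. The function $a\mapsto g(a,a)$ belongs to $\mathcal C$, so it is affine. Consequently,
$$g(1,1)+g(-1,-1)=2g(0,0)\le g(1,-1)+g(-1,1).$$
By Lemma 5 in the Appendix, $f$ is the Lovász extension of a submodular function. By Remark 1, $f\in\mathcal B_c$ for every $c$. ∎

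**Remark 5.** The function $|a-c|$ belongs to $\mathcal B_{c'}$ only if $c'=c$. Thus the classes $\mathcal B_c$ are precisely the maximal robust classes. Submodularity on a chain, the other tractable case in [13], does not give robustness. For example, $\max\{0,x_1-x_2-1\}$ violates (1) at $(c+a,c-a)$ for every $c$ and all small $a>0$. ∎

## V. ADDITIONAL RESULTS

Throughout this section, all $F_i$ belong to $\mathcal B_c$.

### A. Arbitrary Update Rules

Without errors, the dual value is monotone up to a multiple of a single stepsize.

**Proposition 3.** Let $e=0$. For arbitrary activations, arbitrary positive stepsizes and all $k<k'$,
$$G(\lambda_{k'})\le G(\lambda_k)+8m(n+1)\max_{\ell,\ k\le t<k'}\alpha_{\ell,t}.$$

*Proof:* Use (7) with $h_t=\max_\ell\alpha_{\ell,t}$, $\Theta_t=A_tV_{t+1}/h_t$ and $\xi=0$. The associated path has $\delta=8m\max_th_t$. Let $\sigma$ be the meet of all its vectors $z_j$. Lemmas 2 and 1(iii) give
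$$Q(\lambda_{k'})+(n+1)\delta\ge L(\sigma,\lambda_{k'})\ge L(\sigma,\lambda_k)\ge Q(\lambda_k).$$
∎

### B. Exact Primal Recovery

**Corollary 1.** Under the hypotheses of Theorem 1, partition time as in its proof, with $T_0$ sufficiently small. Almost surely, the rounding of all but finitely many windows solves (2).

*Proof:* Choose $2T_0$ below every positive value of $F(z)-F^*$ on the finite set $\{z\in\mathbb T^n:Ez=0\}$. Since $G(\lambda_k)\to0$, case (ii) of Proposition 1 occurs only finitely often. In case (i), $\sigma$ is feasible and $F(\sigma)-F^*\le2T_0$, so $\sigma$ is optimal. ∎

Given the window and its weights, each agent computes its coordinates of $\sigma^0,\dots,\sigma^{n+1}$ from its own solutions. The agents then need only agree on the index $i$.

### C. Convergence Rates

**Proposition 4.** Let Assumption 1 hold, let $e=0$, and use the stepsizes (5). Almost surely,
$$\limsup_{k\to\infty}k^qG(\lambda_k)\le C,$$
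where $C$ depends only on $n,m,c,p,q$ and the initial stepsizes. Consequently, $|\lambda_k|_{\Lambda_{\rm opt}}=O(k^{-q})$ almost surely.

*Proof:* Use $h_t$ from Remark 4. Put $B:=\lceil192m/\eta^2\rceil$ and $C_0:=8m(n+1)$. Then $\eta B/4\ge C_0+1$. For $j\ge1$, the window $[jB,(j+1)B)$ has length between $Bh_{jB}/2$ and $Bh_{jB}$.

In (8), truncate the entries of $A_t$ at $h_t$, and call the resulting noise $\xi'_{t+1}$. These are martingale differences bounded by $2h_t$, and they eventually equal $\xi_{t+1}$. Call window $j$ *bad* if a partial sum of $\xi'$ from its start has norm exceeding $\eta Bh_{jB}/4$.

By Kolmogorov's maximal inequality, the conditional probability of this event given $\mathcal F_{jB}$ is at most $64m/(\eta^2B)\le1/3$. By Lemma 3(ii), almost surely at most half of the windows $i\le j<2i$ are bad, for all large $i$.

Fix such an $i$, and note that $h_{iB}/2\le h_{jB}\le h_{iB}$ on this range. A window that is not bad has
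$$\omega\le(2+\eta B/4)h_{jB}\le\eta T.$$
By Proposition 1, it either ends with $G\le Bh_{iB}$ or decreases $G$ by at least $\eta Bh_{iB}/4$. By Proposition 3, a bad window increases $G$ by at most $C_0h_{iB}$.

If none of these $i$ windows ended with $G\le Bh_{iB}$, their total decrease would be at least $ih_{iB}/2$. This is bounded away from zero because $q\le1$, whereas $G(\lambda_{iB})\to0$ by Theorem 1. So, for all large $i$, some $t\in(iB,2iB]$ has $G(\lambda_t)\le Bh_{iB}$.

Proposition 3 now gives $G(\lambda_k)\le(B+C_0)h_{iB}$ for all $k\ge2iB$. Take $i=\lfloor k/(2B)\rfloor$. The distance estimate follows from Lemma 4. ∎

**Remark 6.** The order $k^{-q}$ cannot be improved. For two scalar agents with zero costs, $G(\lambda)=2|\lambda|$. Unless $\lambda_0$ lies in a certain countable set, the iterate never vanishes and every update moves it by twice the stepsize. The constant $C$ is independent of the costs, but our bound on it is exponentially large in $n$. ∎

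## VI. TWO EXAMPLES

Both examples are error free and can be solved in closed form.

*A relay between two quadratic agents.* In (9), take $d=1$ and $f(a)=U(a)=a^2/2$, so that $\Lambda_{\rm opt}=\{0\}$. Let $\phi_1(a)=a+(1-a^2)/4$. The unique maximizer of $\tilde Q$ satisfies $\lambda'=\lambda''$ and $-\lambda'=\phi_1(\lambda')$. By Proposition 2, from every initial point,
$$\lambda_k\to(4-\sqrt{17},\ 4-\sqrt{17})\ne0\quad\text{almost surely}.$$
With the common stepsize $(1+k)^{-3/4}$, the rule is particularly simple. The two edges are activated with probabilities $1/2$ and $1/2-(y+z)/8$.

The version with local stepsizes satisfies Assumptions 1–5 of [1]. Thus [1, Theorem 1 and Corollary 1] do not hold as stated. The proof of [1, Proposition 3] passes to the limit in a product of relative gains and subgradients. In general both factors converge only weakly, and here they are correlated.

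*Positive update frequency is insufficient.* Consider a path of four scalar agents with costs $-x_{(1)}$, $0$, $0$ and $x_{(4)}$, and constraints $x_{(i)}-x_{(i+1)}=0$. Then $F^*=0$ and
$$Q(\lambda)=-|\lambda_{(1)}-1|-|\lambda_{(2)}-\lambda_{(1)}|-|\lambda_{(3)}-\lambda_{(2)}|-|1-\lambda_{(3)}|.$$
Use stepsizes $1/(1+\gamma_{\ell,k})$. Update the middle edge at every time and the outer edges at even times.

Let $\chi_k:=\sum_{i\ge0}(-1)^i/(k+1+i)>0$, so that $\chi_k+\chi_{k+1}=1/(k+1)$. Starting from $\lambda_0=(0,-2\chi_0,0)$, induction gives
$$\lambda_k=\bigl(0,\ 2(-1)^{k+1}\chi_k,\ 0\bigr).$$
Indeed, the unique minimizer is $(1,1,-1,-1)$ at even times, when the outer updates vanish, and $(1,-1,1,-1)$ at odd times. Hence $G(\lambda_k)\to2$.

All four costs are affine. So no cost class remains robust if Assumption 1 is weakened to positive update frequency.

## VII. CONCLUSION AND FUTURE WORK

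We have determined the cost classes for which asynchronous dual decomposition tolerates history-dependent activation probabilities. The maximal ones form the one-parameter family $\mathcal B_c$. On these classes the algorithm also tolerates a small bias and yields exact primal solutions. Without errors, it converges at the rate of its stepsize.

Our converse uses activations that depend on the local solutions. The classification for time-varying probabilities chosen in advance is left open, as is the best dependence of the constants on the size of the network.

## APPENDIX

### A. Background Lemmas

**Lemma 3.** The following hold almost surely.

(i) Let $\zeta_{k+1}$ be martingale differences with uniformly bounded conditional variances, and let $A_k$ be adapted matrices with $\sum|A_k|^2<\infty$. Then $\sum A_k\zeta_{k+1}$ converges.

(ii) The sum of the first $k$ terms of a bounded martingale difference sequence is $o(k)$.

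(iii) (Robbins and Siegmund [16].) Let $Y_k,Z_k,W_k\ge0$ be adapted, with $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-Z_k+W_k$ and $\sum W_k<\infty$. Then $Y_k$ converges and $\sum Z_k<\infty$.

**Lemma 4** (Hoffman [17])**.** If $Q$ is the minimum of finitely many affine functions and attains its maximum, there is $C$ such that $|\lambda|_{\operatorname{argmax}Q}\le C(\max Q-Q(\lambda))$ for all $\lambda$.

**Lemma 5** (Lovász [18])**.** A function on $\{-1,1\}^d$ is submodular if and only if its restriction $g$ to each two-dimensional face satisfies $g(1,1)+g(-1,-1)\le g(1,-1)+g(-1,1)$. In that case its convex closure equals its Lovász extension, which is affine on each region of the cube where the order of the coordinates is fixed.

### B. Proof of Lemma 1

A function satisfying (1) is Lipschitz, because $R_\tau x\ne R_\tau x'$ only for $\tau$ in a set of measure $O(|x-x'|)$. Affine functions satisfy (1). Nonnegative combinations and identification of variables preserve it.

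If $g(x)=\min_yf(x,y)$ and the minimum at $x$ is attained at $y^*$, then $g$ is convex and
$$g(x)=\int_0^1f(R_\tau x,R_\tau y^*)\,d\tau\ge\int_0^1g(R_\tau x)\,d\tau\ge g(x),$$
by Jensen's inequality. So $\mathcal B_c$ is a cost class.

If all $F_i\in\mathcal B_c$, then $D(\cdot,\lambda)$ is a nonnegative member of $\mathcal B_c$. Each value of $\tau\mapsto R_\tau x$ is taken on an interval of positive length, so (1) gives (i).

For (ii), let $y=(x+z)/2$. If $x_u\ne z_u$, convexity of $\nu_s$ gives $\nu_s(y_u)\le1/2$ for both signs. Hence $R_\tau y=x\sqcap z$ for $\tau\ge1/2$, and
$$\tfrac12D(x\sqcap z,\lambda)\le D(y,\lambda)\le\tfrac12\bigl(D(x,\lambda)+D(z,\lambda)\bigr).$$

For (iii), let $\Delta=y-\sigma$. If $\Delta_u>0$ then $z_u=1$, and if $\Delta_u<0$ then $z_u=-1$. Therefore
$$(\Delta_u-\Delta_w)(z_u-z_w)=\Delta_u(z_u-z_w)+\Delta_w(z_w-z_u)\ge0.$$
The last claim is the case $\sigma=c\mathbf1$, since $E\mathbf1=0$. ∎

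### C. Proof of Lemma 2

Let $j^*:=\max J$. For $j\le j^*$, let $y_j$ be the meet of $\{z_i:i\in J,\ i\ge j\}$. Then
$$\sigma=y_1\preceq y_2\preceq\dots\preceq y_{j^*}=z_{j^*}.$$
Put $H(y,\mu):=L(\sigma,\mu)-L(y,\mu)$, so that $H(y_1,\mu_0)=0$. We change the two arguments alternately.

For the second argument,
$$H(y_j,\mu_j)-H(y_j,\mu_{j-1})=-b_j\langle\Gamma_jEz_j,E(y_j-\sigma)\rangle.$$
If $j\in J$, then $\sigma\preceq y_j\preceq z_j$, and this is nonpositive by Lemma 1(iii). Otherwise it is at most $8mb_j$.

For the first argument, suppose that $y_j\ne y_{j+1}$. Then $j\in J$ and $y_j=y_{j+1}\sqcap z_j$. By Lemma 1(ii),
$$H(y_{j+1},\mu_j)-H(y_j,\mu_j)=D(y_j,\mu_j)-D(y_{j+1},\mu_j)\le D(z_j,\mu_j)\le\delta.$$
This happens at most $n$ times. Summing the changes gives
$$D(\sigma,\mu_{j^*})=H(z_{j^*},\mu_{j^*})+D(z_{j^*},\mu_{j^*})\le(n+1)\delta+8m\sum_{j<j^*,\ j\notin J}b_j.$$
Each step $j>j^*$ moves the path by at most $2b_j$, and so increases $D(\sigma,\cdot)$ by at most $8mb_j$. ∎

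### D. Proof of Proposition 1

Take the associated path, with $\delta=4m\omega$. Let $i$ be the index defining $\sigma$, and put $r:=r_i$. Since $\omega\le\eta T$ and $K\ge16mn$,
$$(n+1)\delta\le r,\qquad |Q(\mu_S)-Q(\lambda_{k'})|\le2m\omega\le r. \tag{11}$$

Let $J:=\{j:\sigma\preceq z_j\}$. Because $\sigma=\sigma^i$, we have $\sum_{j\notin J}b_j\le nr$. Because $\sigma=\sigma^{i+1}$, every pair $(w,s)$ with $s=\pm1$ and $\sigma_w\ne s$ has $d_w^s>Kr$. For every such pair,
$$\sum_{j\in J:\ z_{j,w}\ne s}b_j>(K-n)r>0. \tag{12}$$
In particular, $J$ is nonempty. If $\sigma_w=c$, then (12) shows that $z_{j,w}$ is neither identically $1$ nor identically $-1$ on $J$. Hence $\sigma$ is exactly the meet of $\{z_j:j\in J\}$. Lemma 2 gives
$$D(\sigma,\mu_S)\le r+8mnr\le9mnr. \tag{13}$$

Suppose that $E\sigma=0$. Then $D(\sigma,\mu_S)=G(\mu_S)+F(\sigma)-F^*$. By (11) and (13),
$$G(\lambda_{k'})+F(\sigma)-F^*\le10mnr\le Kr\le T.$$

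Suppose now that $E\sigma\ne0$. Some row of $E$ joins coordinates $u,w$ with $\sigma_u=s\in\{-1,1\}$ and $\sigma_w\ne s$. Consider
$$L(\sigma,\mu_S)-L(\sigma,\mu_0)=\sum_jb_j\langle\Gamma_jEz_j,E\sigma\rangle.$$
For $j\in J$, every row contributes a nonnegative amount to the inner product, by Lemma 1(iii). If also $z_{j,w}\ne s$, the chosen row contributes at least $\varepsilon\kappa^2$. For $j\notin J$, the inner product is at least $-4m$. By (12) and (6), the sum is at least
$$\varepsilon\kappa^2(K-n)r-4mnr\ge11mnr.$$
Combining this with $L(\sigma,\mu_0)\ge Q(\lambda_k)$, (11) and (13), we obtain
$$Q(\lambda_{k'})-Q(\lambda_k)\ge11mnr-9mnr-r\ge r\ge\eta T.$$
∎

### E. Proof of Proposition 2

Let $M\ge1$ be a Lipschitz constant for all $\phi_u$ and $\phi_u^{-1}$. At time $k$, give each hub edge the weight $\pi_{\ell,k}:=1/M$. Give the edge of leaf $u$ the weight
$$\pi_{\ell,k}:=\frac1M\cdot\frac{\phi_u(y_u)-\phi_u(z_u)}{y_u-z_u},$$
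where $y_u,z_u$ are the current local solutions and the quotient is $1$ if they agree. All weights lie in $[M^{-2},1]$.

Since $y_u=\pm1$, we have $\phi_u(y_u)=y_u$. Thus
$$\pi_{\ell,k}(y_u-z_u)=M^{-1}\bigl(y_u-\phi_u(z_u)\bigr).$$
By (10), $\phi_u(z_u)$ is an optimal response of the modified leaf. Let $g_k$ be the vector of actual constraint residuals and $\Pi_k:=\operatorname{diag}(\pi_{\ell,k})$. It follows that $M\Pi_kg_k$ is a supergradient of $\tilde Q$ at $\lambda_k$.

It remains to account for the local clocks. Put $a_k:=(1+k)^{-3/4}\le\alpha_{\ell,k}$. Activate the edges conditionally independently, with probabilities
$$p_{\ell,k}:=\pi_{\ell,k}\max\{M^{-6}/2,\ a_k/\alpha_{\ell,k}\}.$$
These lie in $[M^{-8}/2,1]$, so Assumption 1 holds.

By (4), $\psi_\ell:=\liminf\gamma_{\ell,k}/k$ is almost surely positive. Since $\liminf a_k/\alpha_{\ell,k}=\psi_\ell^{3/4}$, a second use of (4) gives $\psi_\ell\ge M^{-2}\psi_\ell^{3/4}$. Hence $\psi_\ell^{3/4}\ge M^{-6}$, and the maximum is eventually attained by its second term. So $A_kP_k=a_k\Pi_k$ for all large $k$. With the common stepsize $a_k$, this identity holds for every $k$.

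For any maximizer $\tilde\lambda$ of $\tilde Q$, the supergradient inequality gives
$$\mathbb E\bigl[|\lambda_{k+1}-\tilde\lambda|_2^2\mid\mathcal F_k\bigr]\le|\lambda_k-\tilde\lambda|_2^2-\frac{2a_k}{M}\bigl(\max\tilde Q-\tilde Q(\lambda_k)\bigr)+W_k,$$
where
$$W_k:=4\sum_\ell\alpha_{\ell,k}^2+2\bigl|\langle(A_kP_k-a_k\Pi_k)g_k,\lambda_k-\tilde\lambda\rangle\bigr|.$$
The sequence $W_k$ is adapted and almost surely summable. By Lemma 3(iii), $|\lambda_k-\tilde\lambda|_2$ converges. Since $\sum a_k=\infty$, the same lemma gives $\limsup\tilde Q(\lambda_k)=\max\tilde Q$.

Apply this to a countable dense set of maximizers. Almost surely, $\{\lambda_k\}$ is bounded, its distance to every maximizer converges, and one of its cluster points is a maximizer. It therefore converges to that point. ∎
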